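# Order Independence and Sums of Games: A Simplex of Dominance Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order independent dominance relations on finite games whose outcome commutes with playing two unrelated games at once. We assume that the relation depends only on the player's own payoff matrix, up to scale and repetition of columns, that it includes strict dominance, and that a dominated strategy stays dominated when own strategies are added or payoffs are slightly changed. For each player these relations are parametrized by an infinite-dimensional simplex. Three of its vertices are strict dominance by a pure strategy, strict dominance by a mixed strategy, and being a never best response to pure strategies.

## 1 Introduction

Apt [2] showed that a single property, hereditarity, accounts for the order independence of many dominance relations. Other sufficient conditions can be found in [1, 5, 8], and Trost [14] related order independence to common belief in a choice rule. These results help us to analyze a relation once it has been proposed. They do not tell us which relations there are.

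Three of the examples in [2] have a further property in common. They are strict dominance by a pure strategy, strict dominance by a mixed strategy, and being a never best response to pure strategies. Suppose that two unrelated games are played at once and the payoffs are added. Then for each of the three it does not matter whether we first reduce the games and then combine them, or the other way around. We call this property additivity, and ask which order independent relations have it.

We answer this question for the relations that meet the assumptions listed in the abstract. These assumptions mention neither beliefs nor expected payoffs. Nevertheless they force each player to reason as if he faced a population with a fixed composition. One part consists of blocks of fixed sizes, each of which plays a pure strategy. A second part is infinitely divisible. About the third part he makes no conjecture, and he evaluates every deviation against it by the worst case. The three examples above are the cases of a single block, of the second part alone, and of the third part alone.

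## 2 Regular and additive dominance relations

Fix the number $n\ge 2$ of players. All games $R=(R_1,\dots,R_n,p_1,\dots,p_n)$ are finite. We write $\Delta C$ for the set of probability vectors on a finite set $C$, $\delta_c$ for the unit vector at $c$, and $[k]$ for $\{1,\dots,k\}$.

A ***dominance relation*** $D$ assigns to each game $R$ and player $i$ a proper subset $D_i(R)$ of $R_i$, the ***dominated*** strategies. This is the unary notion of [2], limited to relations that refer only to the current game. We write $R\to_D R'$ if $R'$ results from $R$ by removing one or more strategies dominated in $R$. The relation is

- ***order independent*** if for each game $G$ all maximal $\to_D$ sequences from $G$ end in the same game, the outcome $\mathrm{out}(G)$,
- ***hereditary*** if $R\to_D R'$ implies $D_i(R)\cap R'_i\subseteq D_i(R')$ for all $i$.

By [2, Theorem 1], hereditarity implies order independence.

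In the ***sum*** $G\oplus H$ of two games player $i$ has the strategy set $G_i\times H_i$ and receives the sum of his two payoffs. An order independent relation is ***additive*** if for all $G$ and $H$
$$\mathrm{out}(G\oplus H)=\mathrm{out}(G)\oplus\mathrm{out}(H).$$

A ***matrix*** with a finite non-empty column set $C$ is a finite non-empty family of vectors in $\mathbb R^C$, its rows. A number also stands for a constant vector. For $z\in\mathbb R^C$ and $z'\in\mathbb R^{C'}$ we put $(z\oplus z')(c,c'):=z(c)+z'(c')$, and $Z\oplus Z'$ is the matrix of all $z\oplus z'$ with $z\in Z$, $z'\in Z'$. The payoff matrix of player $i$ has the rows $p_i(s_i,\cdot)$ and the column set $R_{-i}$.

We call $D$ ***regular*** if for each player $i$

- **(R1)** $D_i(R)$ is determined by his payoff matrix, respects renamings of rows and columns, and does not change when a column is duplicated or the matrix is multiplied by a positive number,
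- **(R2)** each strategy that is strictly dominated by a pure strategy is dominated,
- **(R3)** a dominated strategy stays dominated when rows are added.

Condition (R3) is Chernoff's condition [4]. For $n>2$ condition (R1) treats the opponents as a single player, so it admits correlated beliefs but excludes never best responses to independent mixed beliefs.

Finally, $D$ is ***robust*** if, for fixed strategy sets and each strategy, the payoffs for which this strategy is dominated form an open set.

## 3 The classification

Let $\Theta$ be the set of sequences $\theta=(\alpha,\beta,\gamma_1,\gamma_2,\dots)$ of non-negative numbers with sum $1$ and $\gamma_1\ge\gamma_2\ge\cdots$. Put
$$M_\theta(C):=\Big\{\beta\mu+\sum_{j\ge1}\gamma_j\delta_{c_j}\ :\ \mu\in\Delta C,\ c_1,c_2,\ldots\in C\Big\}.$$
The $c_j$ need not be distinct. This set is compact, being a continuous image of $\Delta C\times C^{\mathbb N}$. For a matrix $Z$ with column set $C$ let
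$$v_\theta(Z):=\min_{m\in M_\theta(C)}\ \max_{z\in Z}\ \big(m\cdot z+\alpha\min z\big),$$
where $\min z$ is the least entry of $z$. We also put $v_\theta(\emptyset):=-\infty$. The gains from deviating from a strategy $s_i$ form the family
$$Z(R,s_i):=\big(p_i(s'_i,\cdot)-p_i(s_i,\cdot)\big)_{s'_i\in R_i\setminus\{s_i\}}.$$
We say that $s_i$ is ***$\theta$-dominated*** in $R$ if $v_\theta(Z(R,s_i))>0$.

**Theorem 1.**

(i) *For all $\theta_1,\dots,\theta_n\in\Theta$, the relation in which each player $i$ uses $\theta_i$-dominance is regular, robust, hereditary and additive.*

(ii) *Let $D$ be regular, order independent and additive. Then for each player $i$ there is a unique $\theta_i\in\Theta$ such that for all $R$ and $s_i\in R_i$*
$$v_{\theta_i}(Z(R,s_i))>0\ \Longrightarrow\ s_i\in D_i(R)\ \Longrightarrow\ v_{\theta_i}(Z(R,s_i))\ge0 .$$
*If $D$ is also robust, then $D_i$ is $\theta_i$-dominance.*

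Adding $t$ to the payoffs of $s_i$ lowers $v_\theta(Z(R,s_i))$ by $t$. So even without robustness, (ii) determines $D$ outside a closed set of payoffs of measure zero.

Part (i) is proved in Subsection 3.2 and part (ii) in the appendix.

### 3.1 Known and new examples

For $\alpha=1$ we get strict dominance by a pure strategy, and for $\gamma_1=1$ being a never best response to a joint pure strategy. For $\beta=1$ we get being a never best response to a correlated belief, which is strict dominance by a mixed strategy [10, Lemma 3].

For $\gamma_1=\dots=\gamma_k=1/k$ a strategy is undominated iff it is a best response to the average of some $k$ joint pure strategies.

For $\alpha=\gamma_1=1/2$ a strategy is dominated iff, against each joint strategy of the opponents, some deviation gains more than it can ever lose. This relation is incomparable with strict dominance by a mixed strategy. A strategy with the gain vectors $(3,-2)$ and $(-1,1)$ is dominated only in the latter sense. A strategy whose gain vectors are the three permutations of $(3,-2,-2)$ is dominated only in the former.

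The ingredients of the definition are known from other contexts. The functional $m\cdot z+\alpha\min z$ is a linear-vacuous lower expectation, and applying it to payoff differences is Walley's maximality criterion [15]. The division of a population into blocks and a divisible rest is Kingman's [6].

### 3.2 Hereditarity and additivity

We now prove Theorem 1(i). Fix $i$ and $\theta=\theta_i$. For $m\in M_\theta(R_{-i})$ let $\phi_m(z):=m\cdot z+\alpha\min z$, and write $s'_i\succ_m s_i$ if $\phi_m(p_i(s'_i,\cdot)-p_i(s_i,\cdot))>0$. Since $\phi_m$ is superadditive and $\phi_m(0)=0$, this is a strict partial order. A strategy is undominated iff it is $\succ_m$-maximal for some $m$. In particular undominated strategies exist.

A surjection $C'\to C$ carries $M_\theta(C')$ onto $M_\theta(C)$, so duplicating a column has no effect. The remaining parts of regularity are immediate, and robustness follows from the continuity of $v_\theta$.

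For hereditarity let $R\to_D R'$ and let $s_i\in R'_i$ be dominated in $R$. Take $m\in M_\theta(R'_{-i})$ and regard it as an element of $M_\theta(R_{-i})$. Some $\succ_m$-maximal $s'_i\in R_i$ satisfies $s'_i\succ_m s_i$. It is undominated in $R$, so it belongs to $R'_i$. Restricting a vector $z$ to $R'_{-i}$ preserves $m\cdot z$ and does not lower $\min z$. So $s'_i\succ_m s_i$ holds in $R'$ as well. Since $m$ was arbitrary, $s_i$ is dominated in $R'$.

For additivity let $C:=G_{-i}$ and $C':=H_{-i}$. Each $\tilde m\in M_\theta(C\times C')$ has marginals $m\in M_\theta(C)$ and $m'\in M_\theta(C')$. Every such pair arises in this way, namely from $\tilde m=\beta(\mu\times\mu')+\sum_j\gamma_j\delta_{(c_j,c'_j)}$. Moreover
$$\phi_{\tilde m}(z\oplus z')=\phi_m(z)+\phi_{m'}(z').$$
So $(s_i,t_i)$ is $\succ_{\tilde m}$-maximal iff $s_i$ is $\succ_m$-maximal and $t_i$ is $\succ_{m'}$-maximal. Hence a pair is undominated iff both its components are. Thus removing all dominated strategies commutes with $\oplus$, and additivity follows by iteration. $\square$

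### 3.3 Rescaling of columns

One more invariance property leaves only the three customary relations.

**Corollary 1.** *Let $D$ be regular, robust, order independent and additive. Suppose that $D_i$ does not change when a single column is multiplied by a positive number. Then $D_i$ is strict dominance by a pure strategy, strict dominance by a mixed strategy, or being a never best response to a joint pure strategy.*

**Proof.** By Theorem 1, $D_i$ is $\theta$-dominance for some $\theta$. Suppose that $0<\alpha<1$ and consider the rows $0$, $(\eta,-\varepsilon,1)$ and $(\eta,1,-\varepsilon)$. For $\eta=1$ the average of $\phi_m$ over the last two rows is at least $(1-\alpha)(1-\varepsilon)/2-\alpha\varepsilon$. So the row $0$ is dominated if $\varepsilon>0$ is small. For $0<\eta<\alpha\varepsilon$ it is undominated, as witnessed by $m=(1-\alpha)\delta_1$. This contradiction shows that $\alpha\in\{0,1\}$.

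It remains to show that $\alpha=0$ and $\gamma_1<1$ imply $\beta=1$. For $m\in\Delta C$ consider the rows $0$ and $\delta_c-m(c)$, $c\in C$. The row $0$ is a best response to $m$ and to no other belief. If $m$ and $m'$ have full support and each column $c$ is multiplied by $m(c)/m'(c)$, then it becomes a best response to $m'$ only. So $M_\theta(C)$ contains either all beliefs with full support or none.

Since $\gamma_1<1$, the set $M_\theta([2])$ contains such a belief, and so it is infinite. Hence $\beta>0$ or all $\gamma_j$ are positive. Then each $M_\theta([k])$ contains a belief with full support, and therefore the uniform one. This gives $\gamma_1\le1/k$ for all $k$, so $\beta=1$. $\square$

Additivity cannot be omitted. Being a never best response to a belief supported on at most two columns is a fourth relation that meets all the other assumptions. Its hereditarity is shown as in Subsection 3.2.

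### 3.4 Inherent dominance

A strategy is ***inherently dominated*** if it is weakly dominated by a pure strategy on each non-empty set of columns. The notion is due to Börgers [3]. It is clearly regular, and it is hereditary by [2].

It is also additive. Suppose that $s_i$ is not weakly dominated on $E$, and $t_i$ is not weakly dominated on $F$. For any gain vectors $z,z'$ of these strategies, possibly zero, we have $\min_E z\le0$ and $\min_F z'\le0$. If $z\oplus z'\ge0$ on $E\times F$, then both minima are $0$, so $z$ vanishes on $E$ and $z'$ on $F$. Thus $(s_i,t_i)$ is not weakly dominated on $E\times F$. Conversely, if a pair is not weakly dominated on a set, then its components are not weakly dominated on the projections of this set.

Inherent dominance lies between strict and weak dominance, so Theorem 1(ii) assigns to it $\alpha=1$. Yet a strategy with the gain vectors $(0,1)$ and $(1,-1)$ is inherently and not strictly dominated. So the last claim of the theorem needs robustness.

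## 4 Conclusions

For regular and robust relations, order independence and additivity leave exactly one parameter $\theta\in\Theta$ per player.

The closest result we know is that of Sandomirskiy, Sung, Tamuz and Wincelberg [12], who build on [9]. They combine an axiom on sums of games with monotonicity and scale invariance, and obtain equilibria in which players respond to a combination of the minimum, the maximum and the mean of their payoffs. There a solution is a profile of mixed strategies, so the lotteries that a player faces are given. For a dominance relation the beliefs have to be derived, and this is where the weights $\gamma_j$ come from.

It is observed in [2] that hereditarity is preserved under intersections. Additivity behaves in the opposite way. Take two incomparable relations from our list, and two games with indifferent opponents. Let $s_i$ be dominated in the first game only for the first relation, and $t_i$ in the second game only for the second. Then $(s_i,t_i)$ is dominated in the sum for both. So the intersection of $\theta$-dominance and $\theta'$-dominance is additive only if one of them contains the other.

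We do not know the classification for $n>2$ when (R1) is weakened so as to admit independent mixed beliefs.

## Appendix

We derive Theorem 1(ii) from a statement about matrices. A ***value*** is a real function $v$ on matrices with the following properties.

- **(V1)** $v(\{0\})=0$, and $v(\lambda Z+t)=\lambda v(Z)+t$ for $\lambda>0$ and $t\in\mathbb R$.
- **(V2)** Let $g$ map the rows of $A$ to the rows of $B$, and let $f$ map the columns of $B$ to the columns of $A$. If $A(y,f(c))\le B(g(y),c)$ for all $y$ and $c$, then $v(A)\le v(B)$.
- **(V3)** $v(Z\oplus Z')\le v(Z)+v(Z')$.
- **(V4)** If $(z_y)_{y\in Y}$ and the matrices $Z_y$, $y\in Y$, have the same column set, then
$$v(\{z_y+z: y\in Y,\ z\in Z_y\})\ \ge\ v(\{z_y+v(Z_y):y\in Y\}).$$

By (V2), repeated rows and columns do not affect a value. By (V1) and (V2), a value is 1-Lipschitz in the entries for the maximum norm.

**Theorem 2.** *Every value equals $v_\theta$ for exactly one $\theta\in\Theta$.*

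### From dominance relations to values

Let $D$ be regular, order independent and additive, and fix a player $i$. A ***decision problem*** is a game in which all other players have constant payoffs. Each matrix is the payoff matrix of player $i$ in a decision problem in which one opponent chooses the column and the others have one strategy each.

In a decision problem no strategy of an opponent is dominated, since otherwise by (R1) all of his strategies would be. By (R3), removing all dominated rows leaves no dominated row. So *the outcome of a decision problem consists of its undominated rows*.

Write $x\lhd Z$ if $x$ is dominated in the matrix obtained by adding the row $x$ to $Z$.

**Lemma 1.**

(a) *If $x\lhd Z$ and $z\lhd Z'$ for all $z\in Z$, then $x\lhd Z'$.*

(b) *If $x\lhd Z$ with column set $C$, then $x\circ f\lhd Z\circ f$ for each $f:C'\to C$.*

(c) *A row $x\oplus x'$ of $X\oplus X'$ is undominated iff $x$ is undominated in $X$ and $x'$ in $X'$.*

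(d) *If $x\lhd Z$, then $x+w\lhd Z+w$ for each vector $w$.*

**Proof.** (a) Form a decision problem from $x$, the rows of $Z$ and the rows of $Z'$, taken as distinct strategies. By (R3), $x$ and all rows of $Z$ are dominated. So $x$ is not in the outcome. Removing $Z$ first leads to the same outcome, hence $x\lhd Z'$.

(b) Let the opponent who chooses the column receive $1$ on $f(C')$ and $0$ elsewhere. The row $x$ can be removed at once, so it is not in the outcome. By (R2) we can instead start by removing the columns outside $f(C')$. This leaves a decision problem, in which $x$ must therefore be dominated. Now use (R1).

(c) This is additivity for decision problems.

(d) By (c), $x\oplus w\lhd Z\oplus\{w\}$. Apply (b) to the map $c\mapsto(c,c)$. $\square$

Define $v(Z):=\sup\{t\in\mathbb R: t\lhd Z\}$. By (R2), $t\lhd Z$ holds for $t$ below all entries of $Z$. It fails for $t$ above all entries, since not all rows can be dominated. So $v(Z)$ is finite. By (R2) and (a), $t\lhd Z$ holds for all $t<v(Z)$. Hence by (d)
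$$v(Z-x)>0\ \Longrightarrow\ x\lhd Z\ \Longrightarrow\ v(Z-x)\ge0. \tag{1}$$

**Lemma 2.** *The function $v$ is a value.*

**Proof.** (V1) follows from the bounds just noted, (R1) and (d).

For (V2) let $t\lhd A$ and $\varepsilon>0$. By (b), $t\lhd A\circ f$. By (R2), each row $z$ of $A\circ f$ satisfies $z\lhd B+\varepsilon$. So $t\lhd B+\varepsilon$ by (a), and $v(A)\le v(B)+\varepsilon$.

For (V3) let $t>v(Z)$ and $t'>v(Z')$. By (c) and (R3), $t+t'\lhd Z\oplus Z'$ fails. So $v(Z\oplus Z')\le t+t'$.

For (V4) let $X$ be the matrix on the left and $X'$ the one on the right. By (d) and (R3), $z_y+v(Z_y)-\varepsilon\lhd X$ for all $y$ and $\varepsilon>0$. So by (a), $v(X')-\varepsilon\le v(X)$. $\square$

**Proof of Theorem 1(ii).** By Lemma 2 and Theorem 2, $v=v_\theta$ for some $\theta$, and (1) gives the required implications. Any $\theta$ for which they hold satisfies $v_\theta(Z)=\sup\{t:t\lhd Z\}$, so $\theta$ is unique. If $D$ is robust and $x\lhd Z$, then $x+\varepsilon\lhd Z$ for some $\varepsilon>0$, whence $v(Z-x)\ge\varepsilon>0$. $\square$

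In the rest of the appendix $v$ is an arbitrary value. We first split off the term $\alpha\min z$ and then show that what remains is described by beliefs.

### Separating the worst case

A ***floored row*** is a pair $(w,b)$ with $w\in\mathbb R^C$ and a number $b\le\min w$, its floor. A ***floored matrix*** is a finite non-empty family $A=(w_y,b_y)_{y\in Y}$ of floored rows. The operations $+$, $\oplus$ and multiplication by non-negative numbers act on both components, and a number $t$ stands for $(t,t)$.

For $N,L\ge1$ we define an ordinary matrix $A[N,L]$. Its rows are the pairs $(y,j)\in Y\times[N]$. Its columns are the pairs $(c,S)$, where $c\in C$ and $S$ is a set of at most $L$ rows. The entry is $b_y$ if $(y,j)\in S$ and $w_y(c)$ otherwise. So each row is copied $N$ times, and a column may push up to $L$ copies down to their floors.

By (V2), $v(A[N,L])$ is non-decreasing in $N$ and non-increasing in $L$. It is bounded, so we can put
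$$v^L(A):=\lim_{N\to\infty}v(A[N,L]).$$

The following lemma is the main step. Its proof uses the halving algorithm of learning theory, see [7].

**Lemma 3 (Prediction).** *Let $A$ be as above, and let $B$ be a matrix with an index $y(r)\in Y$ assigned to each row $r$. Suppose that*

- *for each $c\in C$, $B$ has a column $\hat c$ with $B(r,\hat c)\le w_{y(r)}(c)$ for all $r$,*
- *for each row $r$, $B$ has a column $d_r$ with $B(r,d_r)\le b_{y(r)}$.*

*Then $v(B)\le v^L(A)$ for all $L$.*

**Proof.** Let $I$ be the row set of $B$. For $T\ge1$ define a matrix $B_T$. Its rows are the sequences $h\in I^T$. Its columns are the maps $\tau$ that assign a column of $B$ to each sequence over $I$ of length less than $T$. Its entries are
$$B_T(h,\tau):=\sum_{t=1}^T B\big(h_t,\tau(h_1,\dots,h_{t-1})\big).$$
Up to repeated columns, the first summand forms $B$, and for each fixed $h_1$ the remaining summands form $B_{T-1}$. So (V4) and induction give $v(B_T)\ge Tv(B)$.

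Let $N:=|I|^T$ and identify $[N]$ with $I^T$. Let $W$ be the $\oplus$-sum of $T$ copies of $A[N,L]$. By (V3), $v(W)\le Tv^L(A)$. We compare $B_T$ with $W$ by means of (V2). To the row $h$ of $B_T$ we assign the row $g(h):=\big((y(h_t),h)\big)_{t\in[T]}$ of $W$.

Take a column $\big((c_t,S_t)\big)_{t\in[T]}$ of $W$. Let $\Lambda\subseteq I^T$ consist of the second components of the elements of $S_1\cup\dots\cup S_T$, so that $|\Lambda|\le TL$. For a sequence $q$ of length $t-1$ let $\Lambda_q$ be the set of elements of $\Lambda$ that extend $q$. If $\Lambda_q$ is empty, put $\tau(q):=\hat c_t$. Otherwise put $\tau(q):=d_r$, where $r$ is a most frequent $t$-th term in $\Lambda_q$.

Fix $h$ and $t$, and let $q:=(h_1,\dots,h_{t-1})$. There are three cases.

1. $\Lambda_q$ is empty. Then $h\notin\Lambda$, so the $t$-th summand of $W$ in the row $g(h)$ is $w_{y(h_t)}(c_t)$. The $t$-th summand of $B_T(h,\tau)$ is no larger.
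2. $\Lambda_q$ is non-empty and $r=h_t$. Then the $t$-th summand of $B_T(h,\tau)$ is at most $b_{y(h_t)}$, so again it does not exceed that of $W$.
3. $\Lambda_q$ is non-empty and $r\ne h_t$. Then at most half of the elements of $\Lambda_q$ extend $(h_1,\dots,h_t)$.

For each $h$ the third case occurs at most $1+\log_2(TL)$ times. In it the two summands differ by at most a constant $K$ that depends only on $A$ and $B$. So by (V1) and (V2)
$$Tv(B)\le v(B_T)\le Tv^L(A)+K(1+\log_2(TL)).$$
Divide by $T$ and let $T\to\infty$. $\square$

Taking $B=A[N,1]$ and letting $N\to\infty$ we get $v^1(A)\le v^L(A)$. Hence
$$\bar v(A):=v^1(A)=v^L(A)\quad\text{for all }L. \tag{2}$$
Next, for each matrix $Z$
$$v(Z)=\bar v(\{(z,\min z):z\in Z\}). \tag{3}$$
Here $\le$ is Lemma 3 with $B=Z$, and $\ge$ follows from (V2) by keeping only the columns with $S=\emptyset$.

**Lemma 4.** *The function $\bar v$ satisfies (V1)–(V4) for floored matrices, where in (V2) we also require that the floor of $y$ is at most the floor of $g(y)$.*

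**Proof.** (V1) is immediate.

For (V2), given $N$, take $N'$ large and an injection $\tilde g$ from the rows of $A[N,1]$ to those of $B[N',1]$ that sends copies of $y$ to copies of $g(y)$. Send a column $(c,S)$ to $(f(c),\tilde g^{-1}(S))$ and apply (V2) for $v$.

For (V3) we compare $(A\oplus A')[N,2]$ with $A[N',1]\oplus A'[N',1]$, where $[N']$ is identified with the row set of the former matrix. Send a row $r=(y,y',j)$ to $((y,r),(y',r))$. Send a column $((c,S),(c',S'))$ to $((c,c'),S'')$, where $S''$ consists of the rows $r=(y,y',j)$ with $(y,r)\in S$ or $(y',r)\in S'$. Then $|S''|\le2$. For $r\notin S''$ the two entries are equal. For $r\in S''$ the first entry is the sum of the floors, so it is at most the second. Hence $v^2(A\oplus A')\le\bar v(A)+\bar v(A')$, and we conclude by (2).

For (V4) let $A=(a_y)_y$ and $A_y=(a_{yy'})_{y'}$, and put $A^*:=(a_y+a_{yy'})_{y,y'}$. Fix $N$. Let $Q$ have the rows $(y,j,y',j')$ with $j,j'\in[N]$, and the columns $(c,S,(S_y)_y)$, where $(c,S)$ is a column of $A[N,1]$ and each $(c,S_y)$ is a column of $A_y[N,1]$. Its entries are
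$$A[N,1]\big((y,j),(c,S)\big)+A_y[N,1]\big((y',j'),(c,S_y)\big).$$
By (V4) for $v$ we have $v(Q)\ge v(A^{(N)}[N,1])$, where $A^{(N)}:=\big(a_y+v(A_y[N,1])\big)_y$.

We also have $v(Q)\le v(A^*[N^2,1])$. Indeed, the two matrices have the same row set. To the column $(c,\{(y,j,y',j')\})$ assign the column of $Q$ with the same $c$, $S=\{(y,j)\}$, $S_y=\{(y',j')\}$ and all other sets empty. To $(c,\emptyset)$ assign the one with all sets empty. The selected row has the same entry in both matrices, and each other row has in $Q$ an entry that is no larger.

Letting $N\to\infty$ and using the Lipschitz property we get $\bar v(A^*)\ge\bar v\big((a_y+\bar v(A_y))_y\big)$. $\square$

Let $e$ be the floored row with all entries $1$ and floor $0$. Put
$$\alpha:=1-\bar v(\{e\}),\qquad e_0:=e-(1-\alpha)=(\alpha,\alpha-1).$$
By Lemma 4, $\alpha$ lies in $[0,1]$ and does not depend on the column set, and $\bar v(\{\lambda e_0\})=0$ for $\lambda\ge0$.

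**Lemma 5.** *If $\alpha=1$, then $v(Z)=\max_{z\in Z}\min z$. If $\alpha<1$, let $\pi(w,b):=(1-\alpha)w+\alpha b$. Then there is a value $u$ such that $\bar v(A)=u(\pi A)$ for all floored matrices $A$.*

**Proof.** We first show that for all $\lambda_y\ge0$
$$\bar v\big((a_y+\lambda_ye_0)_y\big)=\bar v\big((a_y)_y\big). \tag{4}$$
The inequality $\ge$ is an instance of (V4). Next, apply (V4) to the two rows $\lambda e_0$ and $0$, with the matrices $\{0\}$ and $\{\lambda e_0\}$ respectively. This gives $\bar v(\{\lambda e_0,0\})\le0$. View each $\{\lambda_ye_0,0\}$ as a floored matrix with one column. The $\oplus$-sum of $(a_y)_y$ and all these matrices contains every row $a_y+\lambda_ye_0$. So $\le$ follows from (V2) and (V3).

If $\alpha=1$, then $e_0=e$. For large $\lambda$ each floored row $(z,\min z)$ lies between the constant $\min z$ and $\min z+\lambda e$. By (3) and (4), $v(Z)$ equals $\bar v$ of the family of the constants $\min z$. By (V1) and (V2) this is their maximum.

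Let $\alpha<1$. If $\pi a_y=\pi a'_y$, then $a'_y-a_y$ is a real multiple of $e_0$. So if $\pi A=\pi A'$ row by row, we can turn $A$ and $A'$ into the same floored matrix by adding non-negative multiples of $e_0$ to their rows. By (4), $\bar v(A)$ depends only on $\pi A$.

Each vector $z$ is the image under $\pi$ of the floored row $\big((z-\alpha b)/(1-\alpha),\,b\big)$, for any $b\le\min z$. So $u(\pi A):=\bar v(A)$ defines $u$ on all matrices. The map $\pi$ is linear, fixes constants and commutes with $\oplus$, so $u$ inherits (V1), (V3) and (V4). To get (V2), use the same floor $b$ for all rows of both matrices. $\square$

### Recovering the beliefs

From now on assume $\alpha<1$. By (3) and Lemma 5
$$v(Z)=u(\{(1-\alpha)z+\alpha\min z:z\in Z\}). \tag{5}$$
The next lemma says that $u$ is at least what a mixed strategy guarantees.

**Lemma 6 (Mixing).** *For each matrix $Z=(z_y)_{y\in Y}$ and each $\rho\in\Delta Y$ we have $u(Z)\ge\min\sum_y\rho_yz_y$.*

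**Proof.** By (V1) and (V2) we may assume that all entries and all $\rho_y$ are positive. Then $Z=\pi A$ for $A:=(w_y,0)_y$ with $w_y:=z_y/(1-\alpha)$. Let $K$ be the largest entry of the $w_y$, let $\bar w:=\sum_y\rho_yw_y$, and let $t:=\min\bar w$. We have to show that $\bar v(A)\ge(1-\alpha)t$.

Fix $\varepsilon\in(0,t)$ and $N$. Give $\xi\in Y^N$ the probability $\rho(\xi):=\prod_j\rho_{\xi_j}$. By (V1) and (V3), $\bar v\big(\bigoplus_\xi\rho(\xi)A\big)\le\bar v(A)$. The columns of this sum are the maps $\kappa:Y^N\to C$. For $j\in[N]$ consider its row that uses the row $\xi_j$ in the summand $\xi$. These $N$ rows form a floored matrix $F$ with floors $0$, entries
$$F(j,\kappa)=\mathbb E_\xi\big[w_{\xi_j}(\kappa(\xi))\big],$$
and $\bar v(F)\le\bar v(A)$.

Fix $\kappa$ and let $S:=\{j:F(j,\kappa)<t-\varepsilon\}$. For each $c$ the variables $\bar w(c)-w_{\xi_j}(c)$ are independent, have mean $0$, and are at most $K$ in absolute value. Hence
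$$\varepsilon|S|\le\mathbb E\sum_{j\in S}(\bar w-w_{\xi_j})(\kappa(\xi))\le\sum_{c\in C}\mathbb E\Big|\sum_{j\in S}\big(\bar w(c)-w_{\xi_j}(c)\big)\Big|\le|C|K\sqrt{|S|}.$$
So $|S|\le L:=\lceil(|C|K/\varepsilon)^2\rceil$, a bound that does not depend on $N$.

Consequently the entries of $F[1,1]$ are non-negative, and each of its columns has at most $L+1$ entries below $t-\varepsilon$. By (V2)
$$(t-\varepsilon)\,v(\{e\}[N,L+1])\le v(F[1,1])\le\bar v(F)\le\bar v(A).$$
By (2) the left-hand side tends to $(t-\varepsilon)(1-\alpha)$ as $N\to\infty$. Now let $\varepsilon\to0$. $\square$

Let $M(C)$ be the set of $\mu\in\Delta C$ such that $u(X)\le\max_{x\in X}\mu\cdot x$ for all matrices $X$ with column set $C$. This set is closed. The following lemma is akin to the representation of choice functions by sets of probabilities in [13].

**Lemma 7.** *For each matrix $Z$ with column set $C$ we have $u(Z)=\min_{\mu\in M(C)}\max_{z\in Z}\mu\cdot z$.*

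**Proof.** We need $\mu\in M(C)$ with $\mu\cdot z\le u(Z)$ for all $z\in Z$. For $x\in\mathbb R^C$ put $\psi(x):=-u(Z-x)$. This function is non-decreasing, and $\psi(x+t)=\psi(x)+t$ for constants $t$.

Take a vector $x_0$ and a matrix $X$. Apply (V4) to the rows $x\in X$ with the matrices $Z-x_0-x$. This gives
$$u\big(\{x-(\psi(x_0+x)-\psi(x_0)):x\in X\}\big)\le0. \tag{6}$$
If $\sum_x\rho_xx=0$ for a probability vector $\rho$, then (6) and Lemma 6 yield $\psi(x_0)\le\sum_x\rho_x\psi(x_0+x)$. So $\psi$ is convex.

Suppose that $\psi$ is differentiable at $x_0$, with gradient $\mu$. The two properties of $\psi$ noted first imply $\mu\in\Delta C$. Apply (6) to $\varepsilon X$, divide by $\varepsilon$ and let $\varepsilon\to0$. We get $u(\{x-\mu\cdot x:x\in X\})\le0$, and hence $u(X)\le\max_{x\in X}\mu\cdot x$. So $\mu\in M(C)$.

A finite convex function on $\mathbb R^C$ is differentiable on a dense set [11, Theorem 25.5]. Take points of this set that tend to $0$ and whose gradients converge. The limit $\mu$ lies in $M(C)$ and is a subgradient of $\psi$ at $0$. For $z\in Z$ the matrix $Z-z$ has a zero row, so $\psi(z)\le0$. Therefore $\mu\cdot z\le\psi(z)-\psi(0)\le u(Z)$. $\square$

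**Lemma 8.** *There is $\theta'=(0,\beta',\gamma'_1,\gamma'_2,\dots)\in\Theta$ such that $M(C)=M_{\theta'}(C)$ for all $C$.*

**Proof.** The sets $M(C)$ have two closure properties.

First, if $\mu\in M(C')$ and $f:C'\to C$, then the image of $\mu$ under $f$ lies in $M(C)$. This is because $u(X)\le u(X\circ f)\le\max_{x\in X}\mu\cdot(x\circ f)$.

Second, any $\mu\in M(C)$ and $\mu'\in M(C')$ are the marginals of some element of $M(C\times C')$. To see this let $X_\mu$ have the rows $0$ and $\delta_c-\mu(c)$, $c\in C$. Then $u(X_\mu)\le0$, and likewise for $\mu'$. By (V3) and Lemma 7 some $\nu\in M(C\times C')$ satisfies $\nu\cdot x\le0$ for all rows $x$ of $X_\mu\oplus X_{\mu'}$. The marginals of $\nu$ are then pointwise at most $\mu$ and $\mu'$, so they equal them.

Choose a sequence $\mu_l\in M(C_l)$, $l\ge1$, that includes a dense subset of $M([k])$ for each $k$. Put $\nu_1:=\mu_1$, and choose inductively $\nu_l\in M(C_1\times\dots\times C_l)$ with marginals $\nu_{l-1}$ and $\mu_l$. By Kolmogorov's extension theorem the $\nu_l$ are marginals of a Borel probability measure $P$ on $\Omega:=\prod_lC_l$.

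Let $\gamma'_1\ge\gamma'_2\ge\cdots$ be the point masses of $P$, padded with zeros, and let $\beta'$ be the mass of its atomless part. An atomless measure can be partitioned in any prescribed proportions. So the distributions of the Borel maps $\Omega\to C$ form exactly the set $M_{\theta'}(C)$.

This set is closed, and the coordinate maps show that it contains a dense subset of $M(C)$. So it contains $M(C)$. Conversely, each Borel map $\Omega\to C$ agrees, outside a set of arbitrarily small measure, with a map that depends on finitely many coordinates. The distribution of the latter lies in $M(C)$ by the first closure property. Since $M(C)$ is closed, $M_{\theta'}(C)\subseteq M(C)$. $\square$

**Proof of Theorem 2.** If $\alpha=1$, then $v=v_{(1,0,0,\dots)}$ by Lemma 5. Otherwise (5) and Lemmas 7 and 8 give $v=v_\theta$ for
$$\theta=\big(\alpha,\ (1-\alpha)\beta',\ (1-\alpha)\gamma'_1,\ (1-\alpha)\gamma'_2,\ \dots\big).$$

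For uniqueness take any $\theta\in\Theta$. For $1\le j<k$ let $E_{k,j}$ be the matrix whose rows are the indicator vectors of the $j$-element subsets of $[k]$. Each row has minimum $0$. So $v_\theta(E_{k,j})$ is the least possible sum of the $j$ largest entries of an element of $M_\theta([k])$. Therefore
$$(1-\alpha)(1-1/k)\le v_\theta(E_{k,k-1})\le1-\alpha$$
and
$$\gamma_1+\dots+\gamma_j\le v_\theta(E_{k,j})\le\gamma_1+\dots+\gamma_j+\frac{j\beta}{k}+\sum_{l>k}\gamma_l .$$
For the last inequality take $\mu$ uniform and $c_l=l$ for $l\le k$. Letting $k\to\infty$ we see that $v_\theta$ determines $\alpha$ and all $\gamma_j$, and hence $\theta$. $\square$
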